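# Non-Log-Concave Sampling with Stochastic Gradients at the Near-Optimal Rate Õ(1/ε)

Claude

*Autonomous unpublished manuscript*

## Abstract

When a target $\pi\propto e^{-f}$ on $\mathbb R^d$ is smooth but not log-concave, a standard goal is a sample whose law has relative Fisher information at most $\varepsilon$. With stochastic gradients of variance $\sigma^2$, the variance-reduced Langevin methods of Sahin et al. (2026a) reach this goal with $O(\varepsilon^{-4})$ gradient computations, or $O(\varepsilon^{-3})$ under mean-squared smoothness. We show that $\widetilde O(d(L+\sigma^2)K/\varepsilon)$ computations suffice in expectation, where $L$ is the smoothness constant and $K$ bounds the initial KL divergence. Neither mean-squared smoothness nor light tails are assumed. A lower bound of $\Omega(\sigma^2/\varepsilon)$ holds in every dimension, even under mean-squared smoothness, so the exponent of $\varepsilon$ is optimal. The sampler runs a Markov chain on a constant-accuracy surrogate of the potential, assembled from line integrals at logarithmically many scales, and removes the surrogate error with one final rejection step. The guarantee extends to posterior sampling with a score-based generative prior.

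## 1 Introduction

Large-scale inference and large-scale optimization both replace exact gradients by cheap random estimates, and both must account for the resulting noise. In non-convex optimization the price is well understood. Making the squared gradient norm at most $\varepsilon$ takes order $\varepsilon^{-2}$ stochastic gradients in high dimension. Under mean-squared smoothness, variance reduction lowers this to $\varepsilon^{-3/2}$ (Cutkosky and Orabona, 2019; Li et al., 2021), and both rates are optimal (Arjevani et al., 2023).

For sampling, Balasubramanian et al. (2022) proposed relative Fisher information (FI) as the corresponding measure of stationarity. Their analysis of stochastic gradient Langevin dynamics (SGLD; Welling and Teh, 2011) gives the rate $\varepsilon^{-3}$ with large batches. Das et al. (2023) obtain $\varepsilon^{-2}$ under sub-Gaussian noise and a moment condition on the iterates. Sahin et al. (2026a) analyze two variance-reduced methods with constant cost per iteration. ML-VRLD has rate $\varepsilon^{-4}$, and SL-VRLD has rate $\varepsilon^{-3}$ under mean-squared smoothness. Sahin et al. (2026b) treat state-dependent heavy-tailed noise.

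Exact gradients allow much more. Chewi and Wibisono (2026) obtain $\widetilde O(L\sqrt d\,K/\varepsilon)$ by calling a high-accuracy log-concave sampler in each step of the proximal sampler, and Chen et al. (2026b) lower $\sqrt d$ to $d^{1/3}$. High-accuracy sampling is also possible with light-tailed gradient noise (Chen et al., 2026a). Under a variance bound alone, however, total variation error $\delta$ costs $\Omega(1/\delta)$ queries even for strongly log-concave targets (Chen et al., 2026a; Ou and Wang, 2026). An accurate implementation of every proximal step therefore loses a polynomial factor in $1/\varepsilon$.

In this work, we reach the rate $\widetilde O(1/\varepsilon)$ under a variance bound alone. Our *multiscale anchored sampler* (MAS) knows the potential only up to a constant error while it runs, and computes a precise correction once per run. It also tolerates a small systematic error in the gradients, which lets us apply it to inverse problems with a learned prior.

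Our contributions are the following.

- We prove that MAS attains FI at most $\varepsilon$ with $\widetilde O(d(L+\sigma^2)K/\varepsilon)$ expected gradient computations. For $\varepsilon\le L\le\sigma^2$ and $K=O(d)$, this improves on SL-VRLD by a factor $(L/\varepsilon)^2$, up to logarithms, under weaker assumptions.
- We give an $\Omega(\sigma^2/\varepsilon)$ lower bound. For fixed $d$ and $K$, mean-squared smoothness therefore does not change the optimal exponent of $\varepsilon$.
- We derive guarantees in squared total variation (TV) distance under a Poincaré inequality, and for posterior sampling with a score-based generative model (SGM).

## 2 Preliminaries

### 2.1 Stationarity in Sampling

For a probability density $\mu$, the relative Fisher information is
$$\mathrm{FI}(\mu\|\pi)=\int\|\nabla\log(\mu/\pi)\|^2\,d\mu .$$
It is the rate at which the Langevin diffusion dissipates $\mathrm{KL}(\mu\|\pi)$. An algorithm may draw independent samples from an initial law $\mu_0$, and it knows a number $K\ge\max\{1,\mathrm{KL}(\mu_0\|\pi)\}$. Its cost is the expected number of stochastic gradients it computes. Values of $f$ are not available.

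### 2.2 Posterior Sampling with SGM Prior

In an inverse problem the target is $\pi\propto e^{-f-h}$, where $f$ and $h$ are the potentials of the likelihood and the prior. Subsampling the measurements gives stochastic gradients of $f$. A network $\mathcal S_\theta(x)$, evaluated here at a fixed small noise level, approximates $-\nabla h(x)$.

**Table 1.** Gradient computations needed for $\mathrm{FI}\le\varepsilon$, when $K=O(d)$, $\sigma\ge1$ and $\varepsilon$ is small. The SGLD row takes batch size of order $\sigma^2/\varepsilon$ in the bound of Balasubramanian et al. (2022).

| Algorithm | Needs mean-squared smoothness | Total | Average per iteration |
|---|---|---|---|
| SGLD | no | $O(L^2d^2\sigma^2/\varepsilon^3)$ | $O(\sigma^2/\varepsilon)$ |
| ML-VRLD | no | $O(L^2d^2\sigma^4/\varepsilon^4)$ | $O(1)$ |
| SL-VRLD | yes | $O(L^2d^2\sigma^2/\varepsilon^3)$ | $O(1)$ |
| **MAS** | no | $\widetilde O(d^2(L+\sigma^2)/\varepsilon)$ | $\widetilde O(1)$ |

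## 3 Sampling with Multiscale Anchors

### 3.1 MAS

We use the two assumptions under which ML-VRLD was analyzed.

**Assumption 1.** The gradient $\nabla f$ is $L$-Lipschitz.

**Assumption 2.** A query at $x$ returns $g=\nabla f(x,\xi)$, with a fresh independent seed $\xi$, such that $\mathbb Eg=\nabla f(x)$ and $\mathbb E\|g-\mathbb Eg\|^2\le\sigma^2$.

The design rests on a balance of costs. Estimating $f(z)-f(z')$ to constant accuracy by a line integral takes about $(L+\sigma^2)\|z-z'\|^2$ queries, and diffusing over that distance takes time about $\|z-z'\|^2/d$. Keeping one such estimate up to date at each scale thus costs $\widetilde O(d(L+\sigma^2))$ per unit time, and time $\widetilde O(K/\varepsilon)$ is enough.

**Parameters.** The change of variables $x\mapsto\sqrt{L+\sigma^2}\,x$ preserves KL and divides $L$, $\sigma^2$ and FI by $L+\sigma^2$. We describe MAS in these units, so that $L,\sigma\le1$, and we take $\varepsilon\le1$. For a large absolute constant $C_0$, put
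$$\ell=\Big\lceil C_0\log\frac{2dK}{\varepsilon}\Big\rceil,\qquad \kappa=\sqrt d+\sqrt{2\ell}+1,\qquad t_j=\frac{2^j}{16\kappa^2},\qquad r_j=\kappa\sqrt{t_j}=\frac{2^{j/2}}4. \tag{1}$$
Let $J$ be the least integer with $t_J\ge\ell^2/\varepsilon$. Let $N=\lceil32\cdot2^JK\rceil$, and let $p_j\propto2^{-j}$ be a probability vector on $\{0,\dots,J\}$. Write $\psi_j$ for the density of $\mathcal N(0,t_jI)$ conditioned on $\|u\|\le r_j$, and define the cutoff
$$\chi_j(u)=\min\{1,(r_j-\|u\|)_+/\sqrt{t_j}\}.$$

**State.** The chain stores a position $x$ and a record $s=(z,e,m)$. The record consists of

- anchors $z_0,\dots,z_J$ with $\|z_j-x\|\le r_j$;
- estimates $e_j$ of $f(z_j)-f(z_{j+1})$, for $0\le j<J$;
- an estimate $m$ of $\nabla f(z_0)$.

The estimates are computed as in Lemma 1. They define the surrogate
$$F_s(x)=\langle m,x-z_0\rangle+\sum_{j<J}e_j\;\approx\;f(x)-f(z_J). \tag{2}$$
*Block $j$* consists of $z_j$ and the at most two estimates that involve $z_j$.

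**Updates.** A *position update* keeps $s$ and draws $x$ from the density proportional to $e^{-\langle m,x\rangle}\prod_j\psi_j(z_j-x)$. It makes no queries.

An *anchor update* draws $j\sim p$, proposes $z_j'=x+u$ with $u\sim\psi_j$, and recomputes the estimates of block $j$. This gives a record $s'$. If $j<J$, then $s'$ replaces $s$ with probability $\min\{1,e^{F_s(x)-F_{s'}(x)}\}$. If $j=J$, it always does.

**One trial.**

1. Draw $x\sim\mu_0$, draw $z_j-x\sim\psi_j$ independently for all $j$, and compute all estimates.
2. Draw $k$ uniformly from $\{0,\dots,N-1\}$. Perform $k$ iterations, each a position update followed by an anchor update. Then perform one more position update.
3. Draw $P\sim\mathrm{Poisson}(2)$ and independent copies $W_1,\dots,W_P$ of the estimate of $f(x)-f(z_J)$ defined in (5). Let $Y_i$ be $W_i-F_s(x)$ clipped to $[-1,1]$. Accept $x$ with probability
$$\prod_{j=0}^J\chi_j(z_j-x)^2\prod_{i=1}^P\frac{1-Y_i}2. \tag{3}$$

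MAS repeats independent trials until one accepts. It returns $x+\sqrt{\varepsilon/(d\ell)}\,\zeta$ with $\zeta\sim\mathcal N(0,I)$.

**Theorem 1 (Informal).** *Under Assumptions 1 and 2, the output law $\mu$ of MAS satisfies $\mathrm{FI}(\mu\|\pi)\le\varepsilon$, and the expected number of gradient computations is $\widetilde O(d(L+\sigma^2)K/\varepsilon)$.*

**Remark 1.** MAS stores $O(\ell)$ vectors, and an iteration makes $O(\ell^4)$ queries on average. Only queries are counted. The position update samples an explicit Gaussian restricted to an intersection of balls, and we do not bound its arithmetic cost.

The formal statement and proof are in Appendix B.3.1. The chain dissipates entropy with respect to a measure defined by the surrogate, and the dissipation at each scale controls one term of the Fisher information. Since the surrogate is stored, step 3 can divide it out. That step truncates heavy-tailed gradients and is therefore biased. However, FI is sensitive to the *gradient* of the bias, and integrating along a random path makes this gradient small.

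Several ingredients come from earlier work.

- Gaussian auxiliary variables appear in Titsias and Papaspiliopoulos (2018) and in the proximal sampler (Lee et al., 2021).
- Keeping noisy estimates in the state is the pseudo-marginal principle (Andrieu and Roberts, 2009). Correcting an approximate chain afterwards is studied by Vihola et al. (2020).
- The Poisson product in (3), applied to line integrals of gradients, is the first-order rejection sampling used by Chen et al. (2026a). It has roots in exact simulation (Beskos et al., 2006).
- Averaging over paths resembles the regularized Poincaré operator (Costabel and McIntosh, 2010).
- A final Gaussian perturbation is used by Chewi et al. (2023) and Chewi and Wibisono (2026).

To our knowledge, the hierarchy of anchors, its entropy analysis, and the use of a slowly varying bias are new.

**Assumption 3.** The target satisfies $\mathrm{Var}_\pi\phi\le C_{\rm PI}\,\mathbb E_\pi\|\nabla\phi\|^2$ for all smooth, compactly supported $\phi$.

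**Corollary 1 (Informal).** *Under Assumptions 1–3, MAS attains $\|\mu-\pi\|_{\rm TV}^2\le\varepsilon$ with $\widetilde O(C_{\rm PI}\,d(L+\sigma^2)K/\varepsilon)$ expected gradient computations.*

The corresponding bound for SL-VRLD is cubic in $C_{\rm PI}/\varepsilon$. If the initial $\chi^2$ divergence is also controlled, Chen et al. (2026a) obtain a better dependence on the TV accuracy than Corollary 1.

### 3.2 Lower Bound

**Theorem 2 (Informal).** *In every dimension, attaining $\mathrm{FI}\le\varepsilon$ requires $\Omega(\sigma^2/\varepsilon)$ expected gradient computations. This remains true if the oracle is mean-squared smooth and seeds can be reused.*

The proof, in Appendix B.3.3, is a standard two-point argument; related Gaussian testing arguments appear in Chatterji et al. (2022) and Chen et al. (2026a). For fixed $d$ and $K$, and $25\varepsilon\le L\le\sigma^2$, Theorems 1 and 2 show that the complexity is $\widetilde\Theta(\sigma^2/\varepsilon)$. We do not claim that the dependence on $d$ or $K$ is optimal. With exact gradients, the results cited in Section 1 have a better dependence on $d$.

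## 4 Multiscale Anchors with SGM Prior

For posterior sampling we run MAS with the oracle $\nabla f(x,\xi)-\mathcal S_\theta(x)$. The network need not be Lipschitz or a gradient field.

**Assumption 4.** The network satisfies $\|\mathcal S_\theta(x)+\nabla h(x)\|\le b_0$ for all $x$.

**Theorem 3 (Informal).** *Let $f$ and $h$ satisfy Assumption 1 with constants summing to $L_\pi$, and let $f$ satisfy Assumption 2. If Assumption 4 holds with $b_0\le\sqrt{\varepsilon/d}\,/\,\mathrm{polylog}$, then MAS attains $\mathrm{FI}(\mu\|\pi)\le\varepsilon$ with $\widetilde O(d(L_\pi+\sigma^2)K/\varepsilon)$ expected gradient and network evaluations.*

The proof is in Appendix B.3.4. Theorem 4 of Sahin et al. (2026a) has rates $\varepsilon^{-4}$ and $\varepsilon^{-3}$ in this setting. Their bounds tolerate a score error of order $\sqrt\varepsilon$, so our requirement on the network is stricter by a factor $\widetilde O(\sqrt d)$.

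## 5 Conclusion

We showed that stochastic gradients of bounded variance suffice for stationarity in non-log-concave sampling at the rate $\widetilde O(1/\varepsilon)$, and that this exponent cannot be improved. The factor $d$ comes from the distances between the anchors, so the theorem does not give a dimension-free rate. Our results are theoretical, and we report no experiments. They leave open the optimal joint dependence on $d$, $K$ and $\varepsilon$.

# Appendix

## A DISCUSSION ON ASSUMPTIONS

- SL-VRLD requires mean-squared smoothness, $\mathbb E\|\nabla f(x,\xi)-\nabla f(y,\xi)\|^2\le L^2\|x-y\|^2$. For an unbiased oracle this implies Assumption 1 by Jensen's inequality. Theorem 1 therefore covers both settings of Sahin et al. (2026a).
- In Assumption 2, the law of the noise may depend on $x$ in any measurable way. No moment above the second is needed, and MAS never reuses a seed.
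- Assumption 3 is used only for Corollary 1.
- Assumption 4 combines the smoothing error and the network error, which Sahin et al. (2026a) bound separately.

## B THEOREMS AND LEMMAS

### B.1 Notation

**Conventions.** Lemmas 1–5 use the units and parameters of Section 3.1. Put $r=r_J$, $\eta=e^{-\ell}$ and $\delta=1/16$. Constants in $O(\cdot)$ are absolute and do not depend on $C_0$. The choice of $J$ gives
$$\ell^2/\varepsilon\le t_J\le2\ell^2/\varepsilon,\qquad r\ge1,\qquad 2^J=16r^2\le32\kappa^2\ell^2/\varepsilon .$$
For large $C_0$ we have $J+2\le\ell$, and $\eta$ times any fixed polynomial in $d,K,1/\varepsilon,\ell$ is at most $\varepsilon/\ell$.

To cover Theorem 3 as well, we allow a biased oracle:
$$\|\mathbb Eg-\nabla f(x)\|\le b_0\le\frac1{512\,r\ell},\qquad \mathbb E\|g-\mathbb Eg\|^2\le1. \tag{4}$$
For a standard Gaussian vector we use the bound $\mathbb P(\|\zeta\|>\sqrt d+y)\le e^{-y^2/2}$.

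**Entropy.** Let $\Phi(\rho)=\rho\log\rho$ and $\Phi_c(\rho)=\rho\log(\rho/c)-\rho+c\ge0$. For a finite measure $\nu$ and a function $\rho\ge0$, define
$$\mathrm{Ent}_\nu(\rho)=\inf_{c>0}\int\Phi_c(\rho)\,d\nu .$$
The optimal $c$ is the $\nu$-average of $\rho$. This functional is convex and positively homogeneous in $\rho$, and increasing in $\nu$. We use the elementary inequalities
$$\Phi_c(\rho)\ge(\sqrt\rho-\sqrt c)^2,\qquad \rho y\le\Phi_c(\rho)+c(e^y-1).$$

### B.2 Lemmas

The stored estimates use the median device of Nemirovsky and Yudin (1983).

**Lemma 1 (Stored estimates).** *Each of the following estimates is accurate, in the stated sense, with probability at least $1-\eta$.*

*(a) Given $y$, an estimate $m$ computed from $O(\ell)$ queries, with $\|m-\nabla f(y)\|\le1/16$.*

*(b) Given $j<J$ and $\|z_j-z_{j+1}\|\le2r_{j+1}$, an estimate $e_j$ computed from $O(2^j\ell^3)$ queries, with $|e_j-f(z_j)+f(z_{j+1})|\le1/(64J)$.*

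*Proof.* (a) Form $8\ell+1$ independent averages of $10^4$ replies at $y$. Each has mean squared error at most $b_0^2+10^{-4}\le\frac14\cdot48^{-2}$, so it lies within $1/48$ of $\nabla f(y)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them do so, except with probability $\eta$.

Return an average that is within $1/24$ of more than half of the averages, or the first one if none is. On the good event such an average exists, and it is within $1/24+1/48=1/16$ of $\nabla f(y)$.

(b) Put $D=2r_{j+1}$, $\alpha=1/(64J)$ and $n_j=\lceil16D^2/\alpha^2\rceil$. Average $\langle z_j-z_{j+1},g\rangle$ over replies at the midpoints of $n_j$ equal pieces of the segment. The quadrature error is at most $D^2/n_j\le\alpha/4$. The oracle bias contributes at most $Db_0\le\alpha/4$. The variance is at most $D^2/n_j\le\alpha^2/16$.

By Chebyshev's inequality, the total error is at most $\alpha$ with probability at least $3/4$. Return the median of $8\ell+1$ independent copies. $\square$

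We now define the estimate $W$ used in step 3. At a point $y$, compute a fresh $m'$ by Lemma 1(a), take an independent reply $g$, and set
$$G(y)=m'+(g-m')\,\mathbf 1\{\|g-m'\|\le\tau\},\qquad\tau=4r\ell .$$
Given $\|x-z\|\le r$, draw $\zeta\sim\mathcal N(0,I)$. Join $z$ to $x$ by the two-segment path
$$y(u)=z+u(x-z)+a(u)\zeta,\qquad a(u)=R\min\{u,1-u\},\qquad R=r/\sqrt d .$$
Let $n=2\lceil r^2\ell^3\rceil$, and let $U_i$ be independent and uniform on $[(i-1)/n,i/n]$. With independent evaluations of $G$, put
$$W=\frac1n\sum_{i=1}^n\big\langle y'(U_i),G(y(U_i))\big\rangle . \tag{5}$$

**Lemma 2 (Slowly varying bias).** *There is a deterministic function $B(x,z)$ on $\{\|x-z\|\le r\}$ with*
$$|B|\le2/\ell,\qquad\|\nabla_xB\|\le4/\sqrt{t_J}, \tag{6}$$
*that has the following property. Let $\Delta=f(x)-f(z)$, let $F$ be any number with $|F-\Delta|\le\delta$, and let $Y$ be $W-F$ clipped to $[-1,1]$. Then*
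$$|\mathbb EY-(\Delta+B(x,z)-F)|\le3n\eta .$$

*Proof.* Replace the law of each of the $n$ centers $m'$ by its law conditioned on being accurate. This changes $\mathbb EY$ by at most $2n\eta$.

After this replacement, $\mathbb E\|g-m'\|^2\le2$. Let $\beta(y)=\mathbb EG(y)-\nabla f(y)$. This is a measurable vector field that does not depend on $x$ or $z$. Since $g-G=(g-m')\mathbf 1\{\|g-m'\|>\tau\}$ and $G\in\{g,m'\}$, we have
$$\|\beta\|\le b_0+\frac2\tau\le b:=\frac1{r\ell},\qquad\|G-\nabla f\|\le\tau+1,\qquad\mathbb E\|G-\nabla f\|^2\le2 .$$

*Mean.* Put $B_u(x,z)=\mathbb E\langle y'(u),\beta(y(u))\rangle$. Then $\mathbb EW=\Delta+\int_0^1B_u\,du$ and $|B_u|\le b(r+R\sqrt d)=2/\ell$. Define
$$B=\int_0^{1-\eta}B_u\,du .$$
It follows that $|B|\le2/\ell$ and $|\mathbb EW-\Delta-B|\le\eta$.

*Gradient.* Fix $u\in(0,1)\setminus\{1/2\}$ and a unit vector $v$, and write $a=a(u)$ and $a'=a'(u)$. Moving $x$ to $x+\theta v$ and $\zeta$ to $\zeta-\theta uv/a$ leaves $y(u)$ unchanged. After this substitution in the Gaussian integral, $\theta$ no longer appears inside $\beta$. Differentiating at $\theta=0$ gives
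$$\partial_vB_u=\mathbb E\Big[\Big(1-\frac{ua'}a\Big)\langle v,\beta(y(u))\rangle+\frac ua\langle v,\zeta\rangle\,\langle x-z+a'\zeta,\beta(y(u))\rangle\Big].$$
Here $|a'|=R$, $u/a\le1/(R(1-u))$ and $\mathbb E[|\langle v,\zeta\rangle|(r+R\|\zeta\|)]\le2r$. Hence
$$|\partial_vB_u|\le\frac{b(2+2\sqrt d)}{1-u}.$$
Integrating over $[0,1-\eta]$ yields $\|\nabla_xB\|\le4b\ell\sqrt d=4\sqrt d/r\le4/\sqrt{t_J}$.

*Clipping.* Let $V=r+R\|\zeta\|$, which bounds $\|y'\|$. Given $\zeta$ and the $U_i$, the error $W-\Delta$ is a sum of three terms.

- The quadrature error of the exact gradients is at most $V^2/n$. Indeed, $n$ is even, and $u\mapsto\langle y'(u),\nabla f(y(u))\rangle$ is $V^2$-Lipschitz on each half of $[0,1]$.
- The contribution of $\beta$ is at most $Vb$.
- The remainder is a sum of independent centered variables, each bounded by $V(\tau+2)/n$, with total variance at most $2V^2/n$.

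Since $\mathbb EV^4=O(r^4)$, these bounds give $\mathbb E(W-\Delta)^2=O(1)$.

Except with probability $\eta^2$, we have $V\le4r\sqrt\ell$. The first two terms then sum to $O(\ell^{-1/2})\le1/4$. The third has summands $O(\ell^{-3/2})$ and variance $O(\ell^{-2})$. By Bernstein's inequality, its absolute value exceeds $1/4$ with probability at most $2e^{-\Omega(\ell^{3/2})}\le\eta^2$. Therefore $\mathbb P(|W-\Delta|>1/2)\le2\eta^2$.

Clipping changes $W-F$ only on this event, and by at most $|W-\Delta|$. By Cauchy–Schwarz, it changes the mean by $O(\eta)$. The total error is $2n\eta+O(\eta)\le3n\eta$. $\square$

The next lemma converts entropy at one scale into a gradient bound. Put $\omega_j=\chi_j^2\psi_j$. This function is Lipschitz and compactly supported. The Gaussian tail bound gives $\psi_j(\{\chi_j<1\})\le\eta$.

**Lemma 3 (One scale).** *For every $\rho\ge0$ that is integrable with respect to $\psi_j$,*
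$$\Big\|\int\rho\,\nabla\omega_j\Big\|^2\le\frac{81}{t_j}\Big(\int\rho\,\omega_j\Big)\mathrm{Ent}_{\psi_j}(\rho).$$

*Proof.* By scaling, take $t_j=1$, and drop the index. Put $A=\int\rho\omega$, $M=\int\omega\ge1/2$ and $E=\mathrm{Ent}_\psi(\rho)$. We may assume $A>0$. Almost everywhere,
$$\nabla\omega=-u\,\omega+2\chi\nabla\chi\,\psi,\qquad\|\nabla\chi\|\le1 .$$

For the first term, recall Anderson's (1955) inequality: translating a symmetric convex set does not increase its standard Gaussian measure. The superlevel sets of $\chi^2$ are centered balls. Completing the square therefore gives $\int e^{\langle v,u\rangle}\omega\le Me^{\|v\|^2/2}$ for every $v$. The variational formula for KL then yields
$$\frac1A\int\langle v,u\rangle\rho\,\omega\le\frac{\mathrm{Ent}_\omega(\rho)}A+\frac{\|v\|^2}2 .$$
Optimizing over $v$ and using $\omega\le\psi$, we obtain $\|\int u\rho\,\omega\|\le\sqrt{2AE}$.

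For the second term, let $\phi=\sqrt\rho$, $\bar\phi=\int\phi\psi$ and $c=M^{-1}\int\phi\omega$. We have $\int(\phi-\bar\phi)^2\psi\le E$. Jensen's inequality gives $Mc^2\le A$ and $M(c-\bar\phi)^2\le E$. Hence $\int(\phi-c)^2\psi\le3E$. Since $\chi\nabla\chi\,\psi$ is odd,
$$\Big\|\int\rho\,\chi\nabla\chi\,\psi\Big\|=\Big\|\int(\phi-c)(\phi+c)\,\chi\nabla\chi\,\psi\Big\|\le\sqrt{3E}\,\Big(\int(\phi+c)^2\omega\Big)^{1/2}\le2\sqrt{3AE}.$$
The claim follows from $\sqrt2+4\sqrt3<9$. $\square$

The *ideal chain* is the chain of Section 3.1 in which each call to Lemma 1 returns a draw from its law conditioned on being accurate. It is used only in the analysis. Let $Q(de,dm\mid z)$ be the product of these conditioned laws. Define the probability measure
$$\Pi(dx,ds)=\pi(dx)\prod_{j=0}^J\psi_j(z_j-x)\,dz\;Q(de,dm\mid z).$$
Since $r_0=1/4$, smoothness and (2) give, $\Pi$-almost surely,
$$|F_s(x)-f(x)+f(z_J)|\le\frac{r_0^2}2+\frac{r_0}{16}+\frac1{64}=\delta .$$
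We introduce the finite measure $\widehat\Pi=w\Pi$, where
$$w=\exp\big(\delta+f(x)-f(z_J)-F_s(x)\big)\in[1,e^{2\delta}]. \tag{7}$$
Let $\mathcal F_j$ be the $\sigma$-field generated by $x$ and the coordinates of $s$ outside block $j$. The conditional entropy of block $j$ is
$$\mathcal E_j(\rho)=\mathbb E_\Pi\big[\Phi(\rho)-\Phi(\mathbb E_\Pi[\rho\mid\mathcal F_j])\big].$$

**Lemma 4 (Entropy dissipation).** *At the end of step 2, the state of the ideal chain has law $\bar\rho\,\widehat\Pi$, where $\bar\rho$ depends only on $s$ and*
$$\sum_{j=0}^J2^{J-j}\,\mathcal E_j(\bar\rho)\le\frac14. \tag{8}$$

*Proof.* For a probability measure $\nu=\rho\widehat\Pi$, put
$$H(\nu)=\int\Phi(\rho)\,d\widehat\Pi=\mathrm{KL}(\nu\|\Pi)-\mathbb E_\nu\log w .$$
Then $H\ge-2\delta$. After step 1 we have $\mathrm{KL}(\nu\|\Pi)=\mathrm{KL}(\mu_0\|\pi)$, so $H\le K$.

*Position update.* In $\widehat\Pi$, the factor $e^{-f(x)}$ cancels. The conditional density of $x$ given $s$ is thus proportional to $e^{-\langle m,x\rangle}\prod_j\psi_j(z_j-x)$. The update therefore replaces $\rho$ by its $\widehat\Pi$-conditional expectation given $s$. This is a function of $s$ alone, and $H$ does not increase.

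*Anchor update with $j<J$.* Condition on $\mathcal F_j$. Write $\theta$ for block $j$ and $\lambda$ for its conditional law under $\Pi$. The proposal has law $\lambda$. Since $x$ and $z_J$ are fixed, the acceptance probability is $\min\{1,w(\theta')/w(\theta)\}$.

The function $\Gamma(\theta,\theta')=\min\{w(\theta),w(\theta')\}-1$ is symmetric and nonnegative. The new density $\rho'$ satisfies
$$w(\theta)\rho'(\theta)=\int\rho\,d\lambda+\int\Gamma(\theta,\theta')\rho(\theta')\,\lambda(d\theta')+\Big(w(\theta)-1-\int\Gamma(\theta,\theta')\,\lambda(d\theta')\Big)\rho(\theta).$$
The weights on the right are nonnegative and sum to $w(\theta)$. Apply Jensen's inequality, treating $\int\rho\,d\lambda$ as a single value of weight one, and integrate over $\theta$. The terms containing $\Gamma$ cancel by symmetry, which leaves
$$\int w\Phi(\rho')\,d\lambda\le\Phi\Big(\int\rho\,d\lambda\Big)+\int(w-1)\Phi(\rho)\,d\lambda=\int w\Phi(\rho)\,d\lambda-\mathrm{Ent}_\lambda(\rho).$$
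So $H$ decreases by at least $\mathcal E_j(\rho)$.

*Anchor update with $j=J$.* With the same notation, put $\bar w=\int w\,d\lambda$ and $c=\bar w^{-1}\int\rho w\,d\lambda$. The new density is $\rho'=c\bar w/w\le ce^{2\delta}$. Consequently,
$$\int w\Phi(\rho')\,d\lambda\le\bar w\Phi(c)+2\delta c\bar w=\int w\Phi(\rho)\,d\lambda-\mathrm{Ent}_{w\lambda}(\rho)+2\delta c\bar w .$$
We have $\mathrm{Ent}_{w\lambda}\ge\mathrm{Ent}_\lambda$ and $\mathbb E_\Pi[c\bar w]=1$. So $H$ decreases by at least $\mathcal E_J(\rho)-2\delta$.

*Summation.* Let $\rho_k$ be the density after $k$ iterations and one further position update. By convexity of $H$, the next anchor update decreases $H$ by at least $\sum_jp_j\mathcal E_j(\rho_k)-2\delta p_J$. Sum over $k<N$, and use convexity of $\mathcal E_j$ for $\bar\rho=N^{-1}\sum_k\rho_k$:
$$\sum_jp_j\,\mathcal E_j(\bar\rho)\le\frac{K+2\delta}N+2\delta p_J\le\frac{2^{-J}}{16}+\frac{p_J}8\le\frac{p_J}4 .$$
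The last step uses $p_J\ge2^{-J-1}$. Dividing by $p_J$ gives (8). $\square$

For a finite measure with density $\nu$, write $\mathcal I(\nu)=\int\|\nabla\nu+\nu\nabla f\|^2/\nu$, with the weak gradient. This equals $\mathrm{FI}(\nu\|\pi)$ for probability measures. It is convex and positively homogeneous, and hence subadditive.

**Lemma 5 (Smoothing).** *Let $\gamma_t=\mathcal N(0,tI)$, and let $\nu$ be a finite measure with $\int\|\nabla f\|^2d\nu<\infty$. Then*
$$\mathcal I(\nu*\gamma_t)\le3\int\Big(\|\nabla f\|^2+td+\frac dt\Big)d\nu,\qquad \mathcal I(\nu*\gamma_t)\le2\,\mathcal I(\nu)+2td\,\nu(\mathbb R^d).$$
*Moreover, $\mathbb E_{\mu_0}\|\nabla f\|^2\le4K+2d$.*

*Proof.* Normalize $\nu$, and let $X\sim\nu$ and $X'=X+\sqrt t\,\zeta$. The score of $\nu*\gamma_t$ at $X'$ equals $-\mathbb E[\zeta\mid X']/\sqrt t$. If $\mathcal I(\nu)<\infty$, it also equals $\mathbb E[\nabla\log\nu(X)\mid X']$. The two bounds follow from Jensen's inequality and $\|\nabla f(X')-\nabla f(X)\|\le\sqrt t\,\|\zeta\|$.

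Smoothness gives $f(x-v)\le f(x)-\langle v,\nabla f(x)\rangle+\|v\|^2/2$. Integrating $e^{-f(x-v)}$ over $x$ shows that $\mathbb E_\pi e^{\langle v,\nabla f\rangle}\le e^{\|v\|^2/2}$. Averaging over $v\sim\mathcal N(0,I/2)$ yields $\mathbb E_\pi e^{\|\nabla f\|^2/4}\le2^{d/2}$. The variational formula for KL gives the last claim. $\square$

**Lemma 6** (Theorem 3.1 in Guillin et al., 2009). *Under Assumption 3, every probability measure $\mu$ satisfies $\|\mu-\pi\|_{\rm TV}^2\le4C_{\rm PI}\,\mathrm{FI}(\mu\|\pi)$.*

### B.3 Theorems

#### B.3.1 Proof of Theorem 1 (MAS: FI convergence)

**Theorem 1 (MAS: FI convergence).** *There is an absolute constant $C_0$ for which the following holds. Let $\pi\propto e^{-f}$ satisfy Assumptions 1 and 2, let $K\ge\max\{1,\mathrm{KL}(\mu_0\|\pi)\}$, and let $0<\varepsilon\le L+\sigma^2$. Put*
$$\ell=\Big\lceil C_0\log\frac{2dK(L+\sigma^2)}\varepsilon\Big\rceil .$$
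*Then MAS terminates almost surely, its output law satisfies $\mathrm{FI}(\mu\|\pi)\le\varepsilon$, and its expected number of gradient computations is*
$$O\Big(\frac{(d+\ell)(L+\sigma^2)K}{\varepsilon}\,\ell^6\Big).$$
*The same conclusions hold if the oracle has bias at most $\sqrt\varepsilon/(1024\,\kappa\ell^2)$ at every point, where $\kappa=\sqrt d+\sqrt{2\ell}+1$.*

*Proof.* Rescale as in Section 3.1. The condition on the bias is invariant under this rescaling. It implies (4), because $r\le\sqrt2\,\kappa\ell/\sqrt\varepsilon$.

**Step 1: the ideal trial.** By the Poisson generating function, the acceptance probability given $(x,s)$ is
$$A(x,s)=e^{-1-\mathbb EY}\prod_j\chi_j^2,\qquad\text{where }\chi_j=\chi_j(z_j-x).$$
Suppose that all stored estimates are accurate. Lemma 2, with $z=z_J$ and $F=F_s(x)$, shows that
$$e^{-3n\eta}A^\circ\le A\le e^{3n\eta}A^\circ,\qquad A^\circ:=\frac{e^{\delta-1-B(x,z_J)}}{w}\prod_j\chi_j^2\le1. \tag{9}$$
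The *ideal trial* runs the ideal chain and accepts with probability $A^\circ$. Let $a^\circ$ be its overall acceptance probability, and let $\mu^\circ$ be the law of $x$ given acceptance.

By Lemma 4, the accepted states have measure $\bar\rho\,wA^\circ\,\Pi$. The factor $w$ cancels in this product. Its $x$-marginal is therefore $e^{\delta-1}q\,\pi$, where
$$q(x)=\int\tilde\rho(z)\,e^{-B(x,z_J)}\prod_j\omega_j(z_j-x)\,dz,\qquad\tilde\rho(z)=\int\bar\rho(z,e,m)\,Q(de,dm\mid z). \tag{10}$$
In particular,
$$a^\circ=e^{\delta-1}\int q\,d\pi,\qquad \mathrm{FI}(\mu^\circ\|\pi)=\frac{\int\|\nabla q\|^2/q\,d\pi}{\int q\,d\pi}.$$

**Step 2: the acceptance probability.** By (7), $e^{-2\delta}\le\mathbb E_\Pi\bar\rho\le1$. Apply the inequality $\rho y\le\Phi_c(\rho)+c(e^y-1)$ with $y=\mathbf 1\{\chi_j<1\}$ and $c=\mathbb E_\Pi[\bar\rho\mid\mathcal F_j]$. Since $\Pi(\chi_j<1\mid\mathcal F_j)\le\eta$, we get
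$$\mathbb E_\Pi[\bar\rho\,\mathbf 1\{\chi_j<1\}]\le\mathcal E_j(\bar\rho)+2\eta .$$
Summing over $j$, and using (8) and $|B|\le1$, we obtain
$$e\ge\int q\,d\pi\ge e^{-1}\Big(e^{-1/8}-\frac14-2\ell\eta\Big)\ge\frac1{2e}. \tag{11}$$
Thus $a^\circ\ge1/(2e^2)$.

**Step 3: the Fisher information of $\mu^\circ$.** In (10), $x$ appears only in $B$ and in the $\omega_j$. The function $e^{-B}\prod_j\omega_j$ is Lipschitz in $x$, and its gradient is bounded by a constant multiple of $\prod_j\psi_j$. Since $\mathbb E_\Pi\bar\rho\le1$, Fubini's theorem justifies weak differentiation under the integral. This gives $\nabla q=-T_*-\sum_jT_j$, where
$$T_*=\int\tilde\rho\,e^{-B}\,\nabla_xB\prod_i\omega_i\,dz,\qquad T_j=\int\tilde\rho\,e^{-B}\,\nabla\omega_j\prod_{i\ne j}\omega_i\,dz .$$
By (6), $\|T_*\|^2/q\le16q/t_J$.

For $T_j$, apply Lemma 3 in the variable $z_j-x$, with $x$ and the other anchors $z_{-j}$ fixed. Cauchy–Schwarz over $z_{-j}$ and the bound $\omega_i\le\psi_i$ then give
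$$\frac{\|T_j(x)\|^2}{q(x)}\le\frac{81}{t_j}\int\mathrm{Ent}_{\psi_j}(\tilde\rho\,e^{-B})\prod_{i\ne j}\psi_i\,dz_{-j}. \tag{12}$$
If $j<J$, the factor $e^{-B}\le e$ does not depend on $z_j$. The entropy in (12) is then at most $e\,\mathrm{Ent}_{\psi_j}(\tilde\rho)$. If $j=J$, use the identity
$$\Phi_c(\rho y)=y\,\Phi_c(\rho)+\rho\,y\log y+c(1-y)$$
with $y=e^{-B}$ and $c=\int\tilde\rho\,\psi_J$. It shows that the entropy is at most $e\,\mathrm{Ent}_{\psi_J}(\tilde\rho)+(e+1)\int\tilde\rho\,\psi_J$.

Next we claim that
$$\iint\mathrm{Ent}_{\psi_j}(\tilde\rho)\prod_{i\ne j}\psi_i\,dz_{-j}\,\pi(dx)\le\mathcal E_j(\bar\rho).$$
To see this, pass from $\bar\rho$ to $\tilde\rho$ in two stages. Averaging over the estimates inside block $j$ preserves the conditional mean given $\mathcal F_j$, so it does not increase the entropy, by Jensen's inequality. The law of the remaining estimates does not depend on $z_j$, so averaging over them does not increase the entropy either, by convexity.

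We combine these bounds with (8), (11) and $1/t_j=2^{J-j}/t_J$:
$$\int\frac{\|\nabla q\|^2}q\,d\pi\le\frac{J+2}{t_J}\Big(16e+81(e+1)+81e\sum_j2^{J-j}\mathcal E_j(\bar\rho)\Big)=O\Big(\frac\ell{t_J}\Big).$$
Since $t_J\ge\ell^2/\varepsilon$, (11) yields
$$\mathrm{FI}(\mu^\circ\|\pi)=O(\varepsilon/\ell). \tag{13}$$

**Step 4: the actual trial.** Steps 1 and 2 of a trial call Lemma 1 at most $N'=2N+J+1$ times. The law of each call is a mixture that gives weight $1-\eta$ to its conditioned law. We may therefore toss $N'$ independent coins in advance, each with success probability $1-\eta$, so that the chain is ideal whenever all of them succeed.

Given the initial point $x_0$, let $M(x_0,\cdot)$ and $M^\circ(x_0,\cdot)$ be the subprobability laws of the accepted position in the actual and the ideal trial. Put $\eta'=(N'+6n)\eta$. The coins and (9) give
$$M(x_0,\cdot)\ge(1-\eta')M^\circ(x_0,\cdot),\qquad M(x_0,\mathbb R^d)\le M^\circ(x_0,\mathbb R^d)+\eta' .$$
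For every $x_0$, the difference $M-(1-\eta')M^\circ$ is thus a nonnegative measure of mass at most $2\eta'$.

A position update moves $x$ by at most $2r_0<1$, whether or not the estimates are accurate. Both kernels are therefore supported in $\{\|x-x_0\|\le N\}$, where $\|\nabla f(x)\|\le\|\nabla f(x_0)\|+N$.

Let $a\ge(1-\eta')a^\circ=\Omega(1)$ be the actual acceptance probability. Integrating over $x_0\sim\mu_0$ shows that the first accepted position has law
$$\frac{(1-\eta')a^\circ}a\,\mu^\circ+\nu$$
for a nonnegative measure $\nu$. By the moment bound in Lemma 5,
$$\nu(\mathbb R^d)=O(\eta'),\qquad\int\|\nabla f\|^2d\nu=O\big(\eta'(K+d+N^2)\big),\qquad \int\|\nabla f\|^2d\mu^\circ<\infty .$$
The output law $\mu$ is this mixture convolved with $\gamma_t$, where $t=\varepsilon/(d\ell)$. Subadditivity of $\mathcal I$, Lemma 5 and (13) give
$$\mathrm{FI}(\mu\|\pi)\le2\,\mathrm{FI}(\mu^\circ\|\pi)+\frac{2\varepsilon}\ell+O\Big(\eta'\Big(K+d+N^2+\frac{d^2\ell}\varepsilon\Big)\Big)=O\Big(\frac\varepsilon\ell\Big).$$
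The last equality holds because $N$ and $n$ are bounded by fixed polynomials in $d,K,1/\varepsilon,\ell$. For large $C_0$, the right side is at most $\varepsilon$.

**Step 5: the cost.** By Lemma 1, initialization costs $O(2^J\ell^3)$ queries. An iteration costs $\sum_jp_j\,O(2^j\ell^3)=O(\ell^4)$ on average. The acceptance test costs $O(n\ell)=O(2^J\ell^4)$ on average. The expected cost of a trial is therefore
$$O(K2^J\ell^4)=O\big(K(d+\ell)\ell^6/\varepsilon\big).$$
The number of trials is geometric with mean $1/a=O(1)$, so Wald's identity gives the same bound for MAS. Undoing the rescaling replaces $\varepsilon$ by $\varepsilon/(L+\sigma^2)$. $\square$

#### B.3.2 Proof of Corollary 1 (MAS: squared TV distance convergence)

**Corollary 1 (MAS: squared TV distance convergence).** *Suppose that Assumptions 1–3 hold and that $0<\varepsilon\le4C_{\rm PI}(L+\sigma^2)$. MAS, run with accuracy $\varepsilon/(4C_{\rm PI})$, attains $\|\mu-\pi\|_{\rm TV}^2\le\varepsilon$ with $\widetilde O(C_{\rm PI}\,d(L+\sigma^2)K/\varepsilon)$ expected gradient computations.*

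*Proof.* Combine Theorem 1 with Lemma 6. $\square$

#### B.3.3 Proof of Theorem 2 (lower bound)

**Theorem 2 (Lower bound).** *Let $d\ge1$, $\sigma>0$ and $0<\varepsilon\le L/25$. There are two targets and a common initial law $\mu_0$ with the following properties. Both targets satisfy $\mathrm{KL}(\mu_0\|\pi)\le1$ and Assumptions 1 and 2, with mean-squared smooth oracles. Any almost surely terminating algorithm that attains $\mathrm{FI}\le\varepsilon$ on both uses at least $\sigma^2/(110\varepsilon)$ seeds in expectation. This holds even if each seed may be evaluated at arbitrarily many points.*

*Proof.* Let $t=1/(25\varepsilon)$ and fix a unit vector $v$. Take $\pi_\pm=\mathcal N(\pm\sqrt t\,v,tI)$ and $\mu_0=\mathcal N(0,tI)$, so that $\mathrm{KL}(\mu_0\|\pi_\pm)=1/2$. The oracles
$$\nabla f_\pm(x,\xi)=x/t+(\mp t^{-1/2}+\sigma\xi)\,v,\qquad\xi\sim\mathcal N(0,1),$$
are unbiased and have variance $\sigma^2$. For every seed they are Lipschitz with constant $1/t\le L$.

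Let $\mu_\pm$ be the output laws. The Gaussian log-Sobolev inequality gives $\mathrm{KL}(\mu_\pm\|\pi_\pm)\le t\varepsilon/2=1/50$. Pinsker's inequality then gives $\|\mu_\pm-\pi_\pm\|_{\rm TV}\le1/10$. Since $\|\pi_+-\pi_-\|_{\rm TV}=\mathbb P(|\xi|\le1)>0.68$, we have $\|\mu_+-\mu_-\|_{\rm TV}>0.48$.

Each seed reveals only one draw from $\mathcal N(\mp t^{-1/2},\sigma^2)$. The KL divergence between these two laws is $2/(t\sigma^2)=50\varepsilon/\sigma^2$. Let $T$ be the number of seeds used. Pinsker's inequality, data processing and the chain rule for the stopped transcript give
$$2(0.48)^2\le\mathrm{KL}(\mu_+\|\mu_-)\le\frac{50\varepsilon}{\sigma^2}\,\mathbb E_+T .$$
Hence $\mathbb E_+T\ge\sigma^2/(110\varepsilon)$, and the same holds for $\mathbb E_-T$ by symmetry. $\square$

#### B.3.4 Proof of Theorem 3 (MAS with SGM prior: FI convergence)

**Theorem 3 (MAS with SGM prior: FI convergence).** *Let $\pi\propto e^{-f-h}$, where $f$ and $h$ satisfy Assumption 1 with constants summing to $L_\pi$, and $f$ satisfies Assumption 2. Let $0<\varepsilon\le L_\pi+\sigma^2$, and define $K,\ell,\kappa$ as in Theorem 1 with $L=L_\pi$. Suppose that Assumption 4 holds with $b_0\le\sqrt\varepsilon/(1024\,\kappa\ell^2)$. Then MAS with the oracle $\nabla f(x,\xi)-\mathcal S_\theta(x)$ attains $\mathrm{FI}(\mu\|\pi)\le\varepsilon$ with $O((d+\ell)(L_\pi+\sigma^2)K\ell^6/\varepsilon)$ expected gradient and network evaluations.*

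*Proof.* The potential $f+h$ has an $L_\pi$-Lipschitz gradient. As an estimate of $\nabla(f+h)$, the oracle has variance at most $\sigma^2$ and bias at most $b_0$. The last assertion of Theorem 1 applies. $\square$
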